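# How Much Implicit Bias Can Be Ruled Out? A Cube-Root Law for SGD in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dauber, Feder, Koren and Livni (2020) constructed a convex learning problem on which Stochastic Gradient Descent (SGD) is far from Pareto-efficient for every strongly convex regularizer, even one chosen with knowledge of the distribution. Their construction uses dimension $d$ linear in the sample size $T$, and they asked whether constant dimension suffices.

We determine, up to absolute constants, the largest Pareto gap that any such construction can achieve, as a function of the dimension, sample size, step size $\eta$, smoothness $\beta$ and optimal risk. For interpolating problems with $\eta=1/\sqrt T$ and $1\le\eta\beta\le2$, the gap is $\Theta(\min\{1,(d/T)^{1/3}\})$. In this regime, therefore, a constant gap requires linear dimension. If either interpolation or the condition $\eta\beta\le 2$ is dropped, two dimensions suffice. The main ingredient is a tight, dimension-dependent bound on the variance of the output of SGD.

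## 1 Introduction

A common account of why unregularized learning algorithms generalize is that they act as if they were regularized: among the models that fit the data equally well, they select one of nearly minimal complexity. This account can be tested without guessing the complexity measure. One looks for a problem on which, whatever the regularizer, some other model fits the sample at least as well as the algorithm's output and has a noticeably smaller penalty. We call the difference in penalty the *Pareto gap*.

Dauber et al. (2020) carried out this test for SGD in Stochastic Convex Optimization (SCO). In dimension $d=\Theta(T)$, they found a distribution on which every $\lambda$-strongly convex regularizer has gap $\Omega(\lambda\eta^2T)$ with constant probability. At the usual step size $\eta=1/\sqrt T$, this is the largest possible order. Their losses are piecewise linear and vanish at a common point, so the problem is *interpolating*. In constant dimension they gave an example with non-convex losses, and they left the convex case open.

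How far can their result be improved? Is overparameterization responsible for the absence of a regularizer, or is it only convenient for the proof? Are there natural classes of problems on which a regularizer always exists?

We answer these questions by computing the worst-case gap.

### 1.1 Contributions

**The worst-case gap.** Consider nonnegative, convex, $1$-Lipschitz and $\beta$-smooth losses with optimal risk at most $L$, and put $\Lambda=1+\eta TL$. For $d\ge3$, $\eta\le1/\sqrt T$ and $\beta\in[1,\infty]$, we show that the worst-case gap of the best distribution-dependent regularizer, divided by $\lambda$, is of order

$$\min\Big\{\eta^2T,\ \eta\beta\Lambda,\ (d\eta^2\Lambda^2)^{1/3}\Big\}+\Big(1-\frac{2}{\eta\beta}\Big)_+\eta^2T .$$

No logarithmic factors are hidden.

**A lower bound on the dimension.** When $\eta\beta\le2$, a constant gap requires $d=\Omega(\min\{T,1/L^2\})$. In particular, on every interpolating problem with $\eta\beta\le2$ and $d=o(T)$, SGD has a strongly convex implicit regularizer in the sense of Dauber et al., up to a vanishing gap.

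The reason is that the output of SGD has variance $O((d/T)^{1/3})$ on such problems. This needs neither a unique minimizer nor any growth condition. It is our main technical result.

**Implicit bias in constant dimension.** Both assumptions are needed. Without interpolation, an elementary planar example with losses that are affine on the domain has constant gap, which answers the open question as posed.

With interpolation, and with $\eta\beta$ any constant larger than $2$, a distribution on two planar losses has constant gap. In this second example the gap occurs at outputs whose empirical and population losses are exactly zero. Thus, under interpolation, the required dimension drops from $\Theta(T)$ to a constant as $\eta\beta$ crosses $2$.

### 1.2 Related work

The closest work is that of Dauber et al. (2020). We use their notion of Pareto efficiency. We also use their device of pairing equally likely samples whose outputs have equal empirical loss.

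Later work on the limits of regularization in SCO has mainly studied excess risk. Kale et al. (2021) separated SGD from every distribution-independent regularized empirical risk minimizer, using losses that are convex only in expectation. Amir et al. (2021) separated SGD from full-batch gradient descent. The dimension needed for overfitting was studied by Feldman (2016), Schliserman et al. (2024), and Burla and Livni (2026). These results do not determine the distribution-dependent Pareto gap.

Our upper bound is also a statement about *reproducibility*. The analyses of Ahn et al. (2022) and Dahl et al. (2026) bound the squared distance between independent runs by $O(\eta^2T)$. For general stochastic oracles this is tight in one dimension. The term $\eta\beta\Lambda$ follows from standard stability and self-bounding arguments (Hardt et al., 2016; Srebro et al., 2010; Lei and Ying, 2020). Both bounds are trivial when $\eta=1/\beta=1/\sqrt T$. To our knowledge, the cube-root bound is new.

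Bassily et al. (2020) showed, with a high-dimensional example, that nonsmooth gradient methods can have instability of order $\eta\sqrt T$. Our second planar example produces instability of this order through oscillation above the threshold $2/\beta$. That threshold is familiar from the "edge of stability" (Cohen et al., 2021).

The proof of the variance bound uses sequential maximal couplings, an idea due to Marton (1996), and the I-MMSE identity of Guo et al. (2005). Lemma 3 is a form of privacy amplification by added noise, in the spirit of Feldman et al. (2018) and Balle et al. (2019). We prove the version we need.

## 2 Preliminaries

### 2.1 The Setup: Stochastic Convex Optimization

Let $\mathcal W$ be the closed Euclidean unit ball of $\mathbb R^d$. A problem is a distribution $D$ over losses $f(\cdot;z):\mathbb R^d\to[0,\infty)$ that are convex and $1$-Lipschitz. Here $z$ ranges over a standard Borel space, and all functions are assumed measurable. For a sample $S=(z_1,\dots,z_T)\sim D^T$, write

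$$F(w)=\mathbb E_{z\sim D} f(w;z),\qquad F_S(w)=\frac1T\sum_{t=1}^T f(w;z_t).$$

We denote by $\mathcal P(d,\beta,L)$ the class of problems in which every loss has a $\beta$-Lipschitz gradient and $\min_{\mathcal W}F\le L$. Interpolation is the case $L=0$. The value $\beta=\infty$ imposes no smoothness, and $\nabla f$ then denotes a fixed selection of subgradients.

For a random vector $X$, let $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. The letters $c,C,T_0$ denote positive absolute constants, which we do not optimize.

### 2.2 Stochastic Gradient Descent

We study the same algorithm as Dauber et al. With $\Pi$ the projection onto $\mathcal W$,

$$w_1=0,\qquad w_{t+1}=\Pi\big(w_t-\eta\nabla f(w_t;z_t)\big),\qquad w_S=\frac1T\sum_{t=1}^Tw_t .$$

Our variance bound also holds for each individual iterate. The lower bounds on the gap are claimed only for the averaged output $w_S$.

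## 3 Regularization

A regularizer is a function $r:\mathcal W\to[0,\infty)$. It is *$\lambda$-strongly convex* if $r-\lambda\|\cdot\|^2$ is convex. In that case

$$r\Big(\frac{u+v}2\Big)\le\frac{r(u)+r(v)}2-\frac\lambda4\|u-v\|^2. \tag{1}$$

The competitive set of Dauber et al. and the Pareto gap are

$$K_{S,r}=\{w\in\mathcal W: F_S(w)\le F_S(w_S),\ r(w)\le r(w_S)\},\qquad \Delta_r(S)=r(w_S)-\inf_{w\in K_{S,r}}r(w).$$

**Definition 1.** For given $\eta$ and $T$, let $\operatorname{Gap}(D)=\inf\mathbb E[\Delta_r(S)]/\lambda$, where the infimum is over all $\lambda>0$ and all $\lambda$-strongly convex regularizers $r$.

The regularizer may thus depend on $D$, $\eta$ and $T$, but not on $S$. Dauber et al. also require it to be $1$-Lipschitz. Our results hold with or without that requirement.

## 4 Results

### 4.1 The Worst-Case Gap

Throughout, we set

$$\Lambda=1+\eta TL,\qquad \Gamma_0=\min\big\{\eta^2T,\ \eta\beta\Lambda,\ (d\eta^2\Lambda^2)^{1/3}\big\},\qquad \Gamma_1=\Big(1-\frac2{\eta\beta}\Big)_+\eta^2T .$$

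**Theorem 1.** *For all $d\ge3$, $T\ge T_0$, $0<\eta\le1/\sqrt T$, $\beta\in[1,\infty]$ and $L\ge0$,*

$$c\,(\Gamma_0+\Gamma_1)\ \le\ \sup_{D\in\mathcal P(d,\beta,L)}\operatorname{Gap}(D)\ \le\ C\,(\Gamma_0+\Gamma_1).$$

The upper bound is Theorem 2 below. The lower bound follows by taking the better of Theorems 3 and 4. A planar example embeds in $\mathbb R^d$ by letting the losses ignore the other coordinates.

### 4.2 A Lower Bound on the Dimension

**Theorem 2.** *For all $d,T\ge1$, $0<\eta\le1/\sqrt T$ and $D\in\mathcal P(d,\beta,L)$,*

$$\operatorname{Var}(w_S)\le C(\Gamma_0+\Gamma_1),$$

*and the same bound holds for every iterate. Consequently, the regularizer $r(w)=\lambda\|w-\mathbb Ew_S\|^2$ satisfies*

$$\mathbb E\,\Delta_r(S)\le C\lambda(\Gamma_0+\Gamma_1),\qquad \mathbb E\,\operatorname{diam}(K_{S,r})^2\le4C(\Gamma_0+\Gamma_1).$$

This regularizer is $1$-Lipschitz for $\lambda\le1/4$. Since it is defined through the mean output, it is not a recipe for learning. Its role is to limit what any counterexample can achieve. Using $\eta\Lambda\le T^{-1/2}+L$, we obtain the following.

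**Corollary 2.1.** *Let $\eta\le1/\sqrt T$ and $\eta\beta\le2$. If $D\in\mathcal P(d,\beta,L)$ has $\operatorname{Gap}(D)\ge\gamma$, then $d\ge c\gamma^3\min\{T,1/L^2\}$.*

The next result shows that $\Gamma_0$ is attained.

**Theorem 3.** *For parameters as in Theorem 1, there is $D\in\mathcal P(d,\beta,L)$ with the following property. For every regularizer $r$, with probability at least $1/3$, the set $K_{S,r}$ contains a point at squared distance at least $c\Gamma_0$ from $w_S$. If $r$ is $\lambda$-strongly convex, then $\Delta_r(S)\ge c\lambda\Gamma_0/4$ on this event.*

### 4.3 Implicit Bias in Constant Dimension

First we keep interpolation and let the step size exceed $2/\beta$.

**Theorem 4.** *Let $T\ge T_0$, $0<\eta\le1/\sqrt T$ and $\beta\in(2/\eta,\infty]$. There is $D\in\mathcal P(2,\beta,0)$, supported on two losses, such that for every $\lambda$-strongly convex $r$, with probability at least $1/10$,*

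$$F_S(w_S)=F(w_S)=0\qquad\text{and}\qquad\Delta_r(S)\ge\lambda\Gamma_1/2000 .$$

The distributions in Theorems 3 and 4 depend on $\eta$ and $T$. Theorem 3 of Dauber et al. uses one distribution for a whole range of step sizes. If we give up interpolation, this too is possible in the plane.

**Theorem 5.** *For every $C_0\ge1$ there is $D\in\mathcal P(2,1,1)$ such that for all $T\ge T_0$, all $0<\eta\le C_0/\sqrt T$ and every $\lambda$-strongly convex $r$, with probability at least $0.45$,*

$$\Delta_r(S)\ge10^{-6}\lambda\eta^2T/C_0^2 .$$

## 5 Constructions

This section outlines the ideas. Complete proofs are in the appendices.

### 5.1 Attaining the Cube Root

**Warm-up: a reflected walk.** Take the losses $\langle u,w\rangle+\text{const}$, with $u$ uniform on the unit circle. The empirical loss depends on the sample only through $A=\sum_tu_t$. The averaged iterate is proportional to $Z=\sum_t(1-t/T)u_t$, which is usually far from the line through $A$.

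Now reflect every example across that line. The new sample is equally likely and has the same empirical loss function. Its output is the mirror image of the old one and has the same loss. By (1), the two outputs cannot both be nearly Pareto-efficient.

**Adding walls.** Nonnegative linear losses have large risk. To reduce it, we keep each loss linear only within distance $\rho$ of the origin, which makes its value there $O(\rho)$.

We use $k\approx d/2$ planar blocks and visit each about $n$ times. The walks usually stay in the linear region if $\rho\approx\eta\sqrt n$. The total variance is then $kn\eta^2$, while $\eta$ times the cumulative loss is about $\eta kn\rho=k\eta^2n^{3/2}$. Setting the latter equal to $\Lambda$ gives variance $(k\eta^2\Lambda^2)^{1/3}$.

**Making the problem interpolating.** We add one coordinate, along which every nonzero loss decreases with slope of order $\rho$. This creates a common zero at distance $1$. If $\eta kn\rho$ is a small constant, SGD covers only a small part of that distance, and the walks are unaffected.

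### 5.2 Oscillating Across a Cone

For Theorem 4, both losses are smoothed distances to a thin cone. When $\eta\beta>2$, the more frequent loss makes SGD jump back and forth across the cone. Each jump also advances along the axis, by order $\eta/\sqrt T$.

The other loss has probability $1/T$. It places the iterate on the cone, where it stays. The stopping time is random at scale $T$, so the output is random at scale $\eta\sqrt T$.

### 5.3 Why These Constructions Cannot Be Improved

Suppose $\eta\beta\le2$, and reveal $Y=w_S+\sqrt s\,\xi$ with $\xi$ a standard Gaussian vector. Given $Y$, the output is known up to squared error $ds$.

On the other hand, one example moves $w_S$ by at most $2\eta$. Conditioning on $Y$ therefore typically changes the law of each example by a factor $1\pm\kappa$, where $\kappa\approx\eta/\sqrt s$. We show that such a change moves the output by only $O(\kappa\Lambda)$ in squared distance, because every disagreement between two coupled runs can be charged to their losses. This suggests

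$$\operatorname{Var}(w_S)\lesssim ds+\eta\Lambda/\sqrt s,$$

and optimizing over $s$ gives the cube root.

The difficulty is that the likelihood ratios are only typically close to $1$. We therefore remove just their bounded part, and show that the remainder carries little information. This compares noise level $s$ with noise level $2s$. The errors over successive doublings form a geometric series, so no logarithm is lost.

## References

- K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. NeurIPS, 2022.
- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- B. Balle, G. Barthe, M. Gaboardi, J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. NeurIPS, 2019.
- R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
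- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- M. E. Dahl, A. Paudice, C. Svendsen. High-probability reproducibility of the stochastic subgradient method. arXiv:2612.30234, 2026.
- A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. NeurIPS, 2020.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
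- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- S. Kale, A. Sekhari, K. Sridharan. SGD: The role of implicit regularization, batch-size and multiple epochs. NeurIPS, 2021.
- Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
- K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. Ann. Probab., 1996.
- I. Sason, S. Verdú. $f$-divergence inequalities. IEEE Trans. Inf. Theory, 2016.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

## Appendix A. Technical Background

### A.1 Smooth Convex Functions

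A convex $b$-smooth function $h$ on $\mathbb R^d$ satisfies

$$\langle\nabla h(u)-\nabla h(v),u-v\rangle\ge\tfrac1b\|\nabla h(u)-\nabla h(v)\|^2. \tag{2}$$

For $b=\infty$ this holds for arbitrary subgradients, with right-hand side $0$. By (2), the map $w\mapsto w-\nabla h(w)$ is nonexpansive when $b\le2$. If $h\ge0$, then also

$$\|\nabla h(w)\|^2\le2b\,h(w). \tag{3}$$

The Moreau envelope $h^\tau(w)=\min_v\{h(v)+\|v-w\|^2/(2\tau)\}$ is convex and differentiable, and $\inf h\le h^\tau\le h$. Its gradient $g=\nabla h^\tau(w)$ belongs to $\partial h(w-\tau g)$. Hence $h^\tau$ inherits the Lipschitz constant of $h$, and by (2) it is $(\tau+1/b)^{-1}$-smooth.

Our examples use the smoothed hinge

$$\phi_\rho(a)=\begin{cases}0&a\le0,\\ a^2/(2\rho)&0\le a\le\rho,\\ a-\rho/2&a\ge\rho.\end{cases}$$

It is convex, nondecreasing, $1$-Lipschitz and $1/\rho$-smooth. For a closed convex set $K$, the function $\phi_\rho(\operatorname{dist}(\cdot,K))$ is the Moreau envelope of $\operatorname{dist}(\cdot,K)$ with parameter $\rho$. It is therefore convex, $1$-Lipschitz and $1/\rho$-smooth.

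### A.2 The Gaussian Channel

Let $X$ be a bounded random vector in $\mathbb R^d$ with $V=\operatorname{Var}(X)$. Let $Y_s=X+\sqrt s\,\xi$, where $\xi$ is an independent standard Gaussian vector. With mutual information measured in nats, define

$$J(s)=2s\,I(X;Y_s).$$

Theorem 2 of Guo et al. (2005) states that

$$\frac{d}{d\gamma}I(X;\sqrt\gamma X+\xi)=\tfrac12\operatorname{mmse}(\gamma),\qquad \operatorname{mmse}(\gamma)=\mathbb E\big\|X-\mathbb E[X\mid\sqrt\gamma X+\xi]\big\|^2 .$$

So $J(s)$ is the average of $\operatorname{mmse}$ over $[0,1/s]$. The function $\operatorname{mmse}$ is nonincreasing and tends to $V$ at $0$. It follows that

$$\mathbb E\big\|X-\mathbb E[X\mid Y_s]\big\|^2\le J(s)\le V,\qquad\lim_{s\to\infty}J(s)=V. \tag{4}$$

The Gaussian capacity bound gives

$$J(s)\le ds\,\ln\big(1+V/(ds)\big). \tag{5}$$

Finally, for any random vector $U$ jointly distributed with $X$,

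$$J(s)\le\mathbb E\|X-U\|^2+2s\,I(X;U). \tag{6}$$

To see this, take $\xi$ independent of $(X,U)$. Then $I(X;Y_s)\le I(X;U)+I(X;Y_s\mid U)$. The last term is at most $\mathbb E\,\mathrm{KL}\big(\mathcal N(X,sI_d)\,\|\,\mathcal N(U,sI_d)\big)=\mathbb E\|X-U\|^2/(2s)$.

### A.3 Hockey-Stick Divergences

For mutually absolutely continuous probability measures $P,Q$ and $u\ge0$, let

$$H_u(Q\|P)=\sup_A\{Q(A)-e^uP(A)\}=\int(dQ-e^u\,dP)_+ .$$

Put $\psi(m)=m\ln m-m+1\ge0$. Direct integration gives

$$\psi(m)=\int_0^\infty\big[(m-e^u)_++(e^{-u}-m)_+\big]\,du. \tag{7}$$

Substituting $m=dQ/dP$ and integrating against $P$ yields a known representation (see Sason and Verdú, 2016):

$$\mathrm{KL}(Q\|P)=\int_0^\infty\big[H_u(Q\|P)+e^{-u}H_u(P\|Q)\big]\,du. \tag{8}$$

## Appendix B. Proofs: The Variance Bound

Write $h_z=\eta f(\cdot;z)$ and $b=\eta\beta$. Each $h_z$ is nonnegative, convex, $\eta$-Lipschitz and $b$-smooth. Fix $w^\star\in\mathcal W$ with $\mathbb E_z h_z(w^\star)\le\eta L$. Let $X=X(S)$ be any fixed convex combination of the iterates, and put $V=\operatorname{Var}(X)$. Note that $V\le1\le\Lambda$.

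### B.1 Proof of Theorem 2

Theorem 2 follows from the case $b\le2$, which we prove in B.2.

**Theorem 6.** *If $b\le2$ and $\eta^2T\le1$, then $V\le\min\{\eta^2T,\ 2b\Lambda,\ C(d\eta^2\Lambda^2)^{1/3}\}$.*

*Proof of Theorem 2.* It remains to treat $b\in(2,\infty]$. Let $\tau=\frac12-\frac1b$. The envelopes $h_z^\tau$ are nonnegative, convex, $\eta$-Lipschitz, $2$-smooth and at most $h_z$. Run SGD on them with the same sample, and call the iterates $\tilde w_t$ and the output $\tilde X$. By Theorem 6, $\operatorname{Var}(\tilde X)\le C\Gamma_0$.

Let $g=\nabla h_{z_t}(w_t)$ and $\tilde g=\nabla h^\tau_{z_t}(\tilde w_t)$. Since $\tilde g\in\partial h_{z_t}(\tilde w_t-\tau\tilde g)$, inequality (2) gives

$$\langle g-\tilde g,\ w_t-\tilde w_t+\tau\tilde g\rangle\ge\|g-\tilde g\|^2/b .$$

Projection is nonexpansive and $1-2/b=2\tau$, so

$$\|w_{t+1}-\tilde w_{t+1}\|^2-\|w_t-\tilde w_t\|^2\le2\tau\|g-\tilde g\|^2+2\tau\langle g-\tilde g,\tilde g\rangle=2\tau\langle g-\tilde g,g\rangle\le4\tau\eta^2 .$$

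Hence $\|X-\tilde X\|^2\le4\tau\eta^2T=2\Gamma_1$, and $V\le2\operatorname{Var}(\tilde X)+4\Gamma_1$.

For $r(w)=\lambda\|w-\mathbb Ew_S\|^2$ we have $\Delta_r(S)\le r(w_S)$. Also, $K_{S,r}$ lies in the ball of radius $\|w_S-\mathbb Ew_S\|$ around $\mathbb Ew_S$. Taking expectations gives the last two claims. ∎

### B.2 Proof of Theorem 6

Convexity gives $\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-2\big(h_{z_t}(w_t)-h_{z_t}(w^\star)\big)+\eta^2$. Summing over $t$, we get for *every* sequence of examples

$$\sum_{t=1}^Th_{z_t}(w_t)\le1+\sum_{t=1}^Th_{z_t}(w^\star). \tag{9}$$

When $S\sim D^T$, the expectation of the right-hand side is at most $\Lambda$.

All updates are nonexpansive. Hence replacing $z_t$ by $z_t'$ changes $X$ by at most

$$\|\nabla h_{z_t}(w_t)-\nabla h_{z'_t}(w_t)\|\le2\eta. \tag{10}$$

The Efron–Stein inequality therefore gives $V\le\sum_t\mathbb E\|\nabla h_{z_t}(w_t)\|^2$. This sum is at most $\eta^2T$. By (3) and (9), it is also at most $2b\Lambda$.

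For the third bound, assume $V>0$ and let $J$ be as in A.2. The following lemma is proved in B.3.

**Lemma 1.** *For every $s>0$,*

$$J(2s)-J(s)\le151\,\theta(s)\,V,\qquad\text{where}\quad\theta(s)=\Big(\frac{2\eta\Lambda}{V\sqrt s}\Big)^{1/3}.$$

Take $s_0=V/d$. By (5), $J(s_0)\le V\ln2$. Sum Lemma 1 over $s=2^js_0$ and use the limit in (4):

$$(1-\ln2)V\le V-J(s_0)\le151\,\theta(s_0)V\sum_{j\ge0}2^{-j/6}\le1510\,\theta(s_0)V .$$

Thus $\theta(s_0)^3=2\eta\Lambda\sqrt d\,/V^{3/2}$ is at least an absolute constant. Rearranging gives $V\le C(d\eta^2\Lambda^2)^{1/3}$. ∎

**Remark.** The condition $\eta^2T\le1$ enters the proof of Theorem 6 only through (9). If $L=0$ and $b\le1$, then almost surely $w^\star$ is a zero of $h_z$, and smoothness gives $\langle\nabla h_z(w),w-w^\star\rangle\ge h_z(w)+\frac12\|\nabla h_z(w)\|^2$. This implies (9) for all $T$. In that case the bound $V\le C(d\eta^2)^{1/3}$ holds uniformly in time.

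### B.3 Proof of Lemma 1

We use two lemmas, proved in B.4 and B.5. The first bounds the effect of slightly tilting the law of every example.

**Lemma 2.** *Let $0<\kappa\le1/4$. Let $S=(z_t)$ and $S'=(z'_t)$ be adapted to a filtration $(\mathcal F_t)$, with $S\sim D^T$. Suppose that, given $\mathcal F_{t-1}$, the pair $(z_t,z'_t)$ is a maximal coupling of laws $q_t,q'_t$ with $e^{-2\kappa}\le dq'_t/dq_t\le e^{2\kappa}$. Then*

$$\mathbb E\|X(S)-X(S')\|^2\le42\kappa\Lambda .$$

The second bounds what is left of a likelihood ratio once its bounded part is removed. For $\ell>0$, define

$$m_\kappa(\ell)=\begin{cases}e^{\kappa}\ell&\ell<e^{-\kappa},\\ 1&e^{-\kappa}\le\ell\le e^\kappa,\\ e^{-\kappa}\ell&\ell>e^\kappa.\end{cases}$$

Note that $m_\kappa(\ell)/\ell\in[e^{-\kappa},e^\kappa]$.

**Lemma 3.** *Let $P,Q$ be mutually absolutely continuous laws on $\mathbb R^d$ that can be coupled at distance at most $2\eta$ almost surely. Let $\bar P,\bar Q$ be their convolutions with $\mathcal N(0,\frac s2I_d)$, and put $\varepsilon=2\eta/\sqrt s$. Then for $0<\kappa\le1$,*

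$$\int\psi\big(m_\kappa(d\bar Q/d\bar P)\big)\,d\bar P\le6e^\kappa\,\frac\varepsilon\kappa\,\mathrm{KL}(Q\|P).$$

*Proof of Lemma 1.* Write $\theta=\theta(s)$, $\varepsilon=2\eta/\sqrt s$ and $Y=Y_s$. If $\theta>1/2$, the claim follows from $J\le V$. Otherwise set $\kappa=\theta^2V/\Lambda\le1/4$. Since $\theta^3=\varepsilon\Lambda/V$,

$$\kappa\Lambda=\theta^2V,\qquad\varepsilon/\kappa=\theta. \tag{11}$$

**Step 1: a second sample.** Write $p(\cdot\mid\cdot)$ for the conditional densities of $Y$, which are positive. By Bayes' rule, the law of $z_t$ given $(Y,z_{<t})$ is

$$q_t(dz)=\ell_t(z)D(dz),\qquad\ell_t(z)=\frac{p(Y\mid z_{<t},z_t=z)}{p(Y\mid z_{<t})}.$$

Define

$$q'_t(dz)=\frac{m_\kappa(\ell_t(z))}{M_t}D(dz),\qquad M_t=\int m_\kappa(\ell_t)\,dD\in[e^{-\kappa},e^\kappa].$$

Draw $Y$ from its marginal law. Then, for $t=1,\dots,T$, draw $(z_t,z'_t)$ from a maximal coupling of $q_t$ and $q'_t$. The pair $(Y,S)$ has its original joint law. Lemma 2 applies with $\mathcal F_t=\sigma(Y,z_{\le t},z'_{\le t})$. So $X'=X(S')$ satisfies

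$$\mathbb E\|X-X'\|^2\le42\,\theta^2V. \tag{12}$$

**Step 2: the second sample says little about $Y$.** The law of $z'_t$ given $(Y,z'_{<t})$ is the conditional expectation of $q'_t$. By the chain rule and convexity of relative entropy,

$$I(S';Y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(S'\mid Y)\,\|\,D^T\big)\le\sum_t\mathbb E\,\mathrm{KL}(q'_t\|D).$$

Moreover,

$$\mathrm{KL}(q'_t\|D)=\frac1{M_t}\Big(\int\psi(m_\kappa(\ell_t))\,dD-\psi(M_t)\Big)\le e^\kappa\int\psi(m_\kappa(\ell_t))\,dD .$$

Fix $z_{<t}$ and $z$. Let $P$ be the law of $Y_{s/2}$ given $z_{<t}$, and let $Q$ be its law given $z_{<t}$ and $z_t=z$. Using the same future examples and the same noise couples $P$ and $Q$ at distance at most $2\eta$, by (10). Given $z_{<t}$, the vector $Y$ has law $\bar P$, and $\ell_t(z)=(d\bar Q/d\bar P)(Y)$.

Apply Lemma 3 and average over $z_{<t}$ and $z\sim D$. This gives

$$\mathbb E\,\mathrm{KL}(q'_t\|D)\le6e^{2\kappa}\theta\;I(z_t;Y_{s/2}\mid z_{<t}).$$

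These conditional informations sum to $I(S;Y_{s/2})=I(X;Y_{s/2})=J(s/2)/s\le V/s$. Since $6e^{1/2}<10$,

$$I(S';Y)\le10\,\theta V/s. \tag{13}$$

**Step 3: restoring the law of $X$.** Given $X'$, and independently of everything else, draw $X''$ from the conditional law of $X$ given $X'$. Then $(X'',X')$ has the same law as $(X,X')$.

Let $U=\mathbb E[X\mid Y]$. By data processing, $I(X'';U)\le I(S';Y)$. By the triangle inequality in $L^2$ along $X'',X',X,U$, together with (4) and (12),

$$\big(\mathbb E\|X''-U\|^2\big)^{1/2}\le2\sqrt{42}\,\theta\sqrt V+\sqrt{J(s)}\le13\,\theta\sqrt V+\sqrt{J(s)} .$$

The function $J$ depends only on the law of $X$, which is also the law of $X''$. We may therefore apply (6) to $(X'',U)$ at noise level $2s$. With (13), $J(s)\le V$ and $\theta\le1/2$,

$$J(2s)\le\big(\sqrt{J(s)}+13\theta\sqrt V\big)^2+40\theta V\le J(s)+(26+169\theta+40)\,\theta V\le J(s)+151\,\theta V. \qquad∎$$

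### B.4 Proof of Lemma 2

Let $w'_t$ be the iterates on $S'$. If $z_t=z'_t$, the distance between the two runs does not increase.

Otherwise, abbreviate $w=w_t$, $w'=w'_t$, $z=z_t$, $z'=z'_t$, $g=\nabla h_z(w)$ and $g'=\nabla h_{z'}(w')$. By convexity, and by (3) with $b\le2$, the squared distance increases by at most

$$\begin{aligned}&2\langle g,w'-w\rangle+2\langle g',w-w'\rangle+2\|g\|^2+2\|g'\|^2\\ &\qquad\le2\big(h_z(w')-h_z(w)\big)+2\big(h_{z'}(w)-h_{z'}(w')\big)+8h_z(w)+8h_{z'}(w')\\ &\qquad\le6\big(h_z(w)+h_z(w')\big)+6\big(h_{z'}(w)+h_{z'}(w')\big).\end{aligned}$$

Under a maximal coupling, the laws of $z_t$ and $z'_t$ restricted to the event $z_t\ne z'_t$ are $(q_t-q'_t)_+$ and $(q'_t-q_t)_+$. Their sum is $|q_t-q'_t|$, which is at most $(e^{2\kappa}-1)\min(q_t,q'_t)$. So, given $\mathcal F_{t-1}$, the expected increase is at most

$$6\int\big(h_z(w_t)+h_z(w'_t)\big)\,|q_t-q'_t|(dz)\le6(e^{2\kappa}-1)\,\mathbb E\big[h_{z_t}(w_t)+h_{z'_t}(w'_t)\mid\mathcal F_{t-1}\big].$$

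On the right, each run is evaluated only on its own example, so (9) applies to both. It gives $\mathbb E\sum_th_{z_t}(w_t)\le\Lambda$. Since $q'_t\le e^{2\kappa}q_t$, it also gives

$$\mathbb E\sum_th_{z'_t}(w'_t)\le1+e^{2\kappa}\,\mathbb E\sum_th_{z_t}(w^\star)\le e^{2\kappa}\Lambda .$$

Hence $\mathbb E\|w_t-w'_t\|^2\le6(e^{4\kappa}-1)\Lambda\le42\kappa\Lambda$ for every $t$, using $4\kappa\le1$. Convexity of the squared norm extends this to $X$. ∎

### B.5 Proof of Lemma 3

**Claim.** *For $u>0$ and $a=\varepsilon(1+2/u)$, we have $H_u(\bar Q\|\bar P)\le a\,H_{u/2}(Q\|P)$. The same holds with $P$ and $Q$ exchanged.*

*Proof.* Fix a Borel set $A$ and let $\varphi(x)=\Pr(x+\sqrt{s/2}\,\xi\in A)$. Then $\bar P(A)=\int\varphi\,dP$ and $\bar Q(A)=\int\varphi\,dQ$. The total variation distance between $\mathcal N(x,\frac s2I_d)$ and $\mathcal N(x',\frac s2I_d)$ is at most $\|x-x'\|/\sqrt{\pi s}$. So $|\varphi(x)-\varphi(x')|\le\varepsilon$ whenever $\|x-x'\|\le2\eta$.

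Split $\varphi=\varphi_1+\varphi_2$, where $\varphi_1=\min(\varphi,a)$ and $\varphi_2=(\varphi-a)_+$. Since $0\le\varphi_1\le a$,

$$\int\varphi_1\,dQ\le e^{u/2}\int\varphi_1\,dP+a\,H_{u/2}(Q\|P).$$

For $\varphi_2$, couple $x\sim P$ and $x'\sim Q$ at distance at most $2\eta$. If $\varphi(x)\le a-\varepsilon=2\varepsilon/u$, then $\varphi_2(x')=0$. Otherwise,

$$\varphi_2(x')\le\varphi_2(x)+\varepsilon\le\varphi_2(x)+\tfrac u2\varphi(x).$$

Thus $\int\varphi_2\,dQ\le\int\varphi_2\,dP+\frac u2\bar P(A)$. Adding the two bounds,

$$\bar Q(A)\le\big(e^{u/2}+\tfrac u2\big)\bar P(A)+a\,H_{u/2}(Q\|P)\le e^u\bar P(A)+a\,H_{u/2}(Q\|P).$$

The hypotheses are symmetric in $P$ and $Q$, which gives the second statement. ∎

By (7) and a shift of the integration variable,

$$\psi(m_\kappa(\ell))=\int_\kappa^\infty\big[e^{-\kappa}(\ell-e^u)_++e^{\kappa}(e^{-u}-\ell)_+\big]\,du .$$

For $u\ge\kappa$ we have $\varepsilon(1+2/u)\le3\varepsilon/\kappa$. Put $\ell=d\bar Q/d\bar P$ and integrate against $\bar P$. The claim and (8) give

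$$\begin{aligned}\int\psi(m_\kappa(\ell))\,d\bar P&\le e^\kappa\int_\kappa^\infty\big[H_u(\bar Q\|\bar P)+e^{-u}H_u(\bar P\|\bar Q)\big]\,du\\ &\le\frac{3e^\kappa\varepsilon}\kappa\int_0^\infty\big[H_{u/2}(Q\|P)+e^{-u/2}H_{u/2}(P\|Q)\big]\,du=\frac{6e^\kappa\varepsilon}\kappa\,\mathrm{KL}(Q\|P).\qquad∎\end{aligned}$$

## Appendix C. Proofs II: The Reflection Constructions

### C.1 Auxiliary Lemmas

Call two samples $S,S'$ *$\delta$-twins* if $\|w_S-w_{S'}\|^2\ge\delta$ and each of $F_S$ and $F_{S'}$ takes the same value at $w_S$ as at $w_{S'}$. The first lemma is the symmetry argument of Dauber et al.

**Lemma 4.** *Let $S\mapsto S'$ be an involution that preserves $D^T$, and suppose $S,S'$ are $\delta$-twins with probability at least $p$. Then for every regularizer $r$, with probability at least $p/2$, the set $K_{S,r}$ contains a point at squared distance at least $\delta$ from $w_S$. If $r$ is $\lambda$-strongly convex, then $\Delta_r(S)\ge\lambda\delta/4$ on this event.*

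*Proof.* The pair $(S,S')$ is exchangeable, and being twins is a symmetric relation. So with probability at least $p/2$, the samples are twins and $r(w_{S'})\le r(w_S)$. In that case $w_{S'}\in K_{S,r}$. For the last claim, apply (1) and convexity of $F_S$ to the midpoint of $w_S$ and the distant point. ∎

**Lemma 5.** *Let $u=(u_1,\dots,u_m)$ be independent uniform points on the unit circle. Let $R(u)$ reflect all of them across the line spanned by their sum, with $R(u)=u$ if the sum is zero. Then $R$ is an involution that preserves both the sum and the law of $u$.*

*Proof.* Only the statement about the law needs an argument. The map $R$ commutes with simultaneous rotations. Almost surely, $R(u)$ is a simultaneous rotation of $\bar u$, the reflection of $u$ across the first axis. So for an independent uniform rotation $O$,

$$R(u)\overset{d}{=}R(Ou)=O\,R(u)\overset{d}{=}O\bar u\overset{d}{=}u. \qquad∎$$

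**Lemma 6.** *There is an absolute constant $n_0\ge2$ such that the following holds for all real $n$ and integers $T$ with $n_0\le n\le T$. Let $v_1,\dots,v_T$ be independent. Each is uniform on the unit circle with probability $n/T$, and zero otherwise. Put $A=\sum_tv_t$ and $Z=\sum_t(1-t/T)v_t$. With probability at least $0.9$,*

$$\max_t\|v_1+\dots+v_t\|\le10\sqrt n,\qquad A\ne0,\qquad\operatorname{dist}(Z,\mathbb RA)>\sqrt n/100 .$$

*Proof.* By Doob's maximal inequality, the first condition fails with probability at most $0.01$.

For the other two, take any sequence of pairs $(n,T)$ with $T\ge n\to\infty$. By the Lindeberg central limit theorem, $(A,Z)/\sqrt n$ converges in law to a centered Gaussian pair $(A_\infty,Z_\infty)$ with covariance

$$\frac12\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}\otimes I_2 .$$

Thus $Z_\infty=A_\infty/2+G$, where $G\sim\mathcal N(0,I_2/24)$ is independent of $A_\infty$. The distance from $Z_\infty$ to $\mathbb RA_\infty$ is distributed as $|\mathcal N(0,1/24)|$, so it exceeds $0.01$ with probability more than $0.96$.

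The last two conditions define an open set. Their probability therefore has lower limit at least $0.96$ along every such sequence. Hence it is at least $0.95$ for all large $n$, uniformly in $T\ge n$. ∎

We take $T_0\ge n_0^2$ from now on.

### C.2 Proof of Theorem 5

Let $\alpha=1/(10C_0)$ and $f(w;u)=\alpha\,\phi_1(\langle u,w\rangle+2)$, with $u$ uniform on the unit circle. On $\mathcal W$ this equals $\alpha(\langle u,w\rangle+3/2)$, and the problem lies in $\mathcal P(2,1,1)$.

Apply Lemma 6 with $n=T$. On its event, the unprojected iterates have norm at most $10\alpha\eta\sqrt T\le1$. So no projection occurs, and $w_S=-\alpha\eta Z$.

Let $S'=R(S)$. Then $w_{S'}$ is the reflection of $w_S$ across $\mathbb RA$. On $\mathcal W$, the functions $F_S$ and $F_{S'}$ coincide and depend only on $\langle A,w\rangle$. So with probability at least $0.9$, the samples are $\delta$-twins for

$$\delta=\big(2\alpha\eta\sqrt T/100\big)^2=4\cdot10^{-6}\,\eta^2T/C_0^2 .$$

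Lemmas 4 and 5 complete the proof. ∎

### C.3 Proof of Theorem 3

**Parameters.** Let $N=\Gamma_0/\eta^2$. Since $\beta,\Lambda\ge1$ and $\eta\le1/\sqrt T$, we have $n_0\le\sqrt T\le N\le T$. Set

$$k=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac N{n_0}\Big\rfloor\Big\},\qquad n=\frac Nk,\qquad\alpha=\frac1{200\sqrt{n_0}},\qquad\rho=10\alpha\max\Big\{\eta\sqrt n,\frac1\beta\Big\}.$$

Then $n_0\le n\le T$ and $\rho\le10\alpha\le1/4$. We claim that

$$\eta N\rho\le\Lambda/10. \tag{14}$$

Indeed, $\eta N\rho=10\alpha\max\{\Gamma_0\sqrt n,\ \Gamma_0/(\eta\beta)\}$, and $\Gamma_0/(\eta\beta)\le\Lambda$. To bound $\Gamma_0\sqrt n$, there are two cases.

- If $k=\lfloor(d-1)/2\rfloor$, then $k\ge d/4$. So $\Gamma_0\sqrt n\le2\Gamma_0^{3/2}/(\eta\sqrt d)\le2\Lambda$.
- Otherwise $n\le2n_0$. Since $\Gamma_0\le1$, we get $\Gamma_0\sqrt n\le\sqrt{2n_0}\,\Lambda$.

In both cases $\eta N\rho\le10\alpha\sqrt{2n_0}\,\Lambda\le\Lambda/10$.

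**The distribution.** Write $w=(x,y_1,\dots,y_k)$ with $x\in\mathbb R$ and $y_i\in\mathbb R^2$, and ignore any remaining coordinates. Let $\chi=1$ if $\eta TL<1$, and $\chi=0$ otherwise.

With probability $1-N/T$, the loss is identically zero. Otherwise the example is *active*: we draw $i$ uniformly from $\{1,\dots,k\}$ and $u$ uniformly from the unit circle, and set

$$f(w;i,u)=\alpha\,\phi_\rho\big(g(w)\big),\qquad g(w)=\phi_\rho\big(\langle u,y_i\rangle+2\rho\big)+2\rho-4\chi\rho x .$$

**Claim 3.1.** *This problem belongs to $\mathcal P(d,\beta,L)$.*

*Proof.* The loss is nonnegative, and it is convex because $g$ is convex and $\phi_\rho$ is convex and nondecreasing. The function $g$ is $1/\rho$-smooth, with $\|\nabla g\|^2\le1+16\rho^2\le2$. So $f$ is $\sqrt2\alpha$-Lipschitz and $3\alpha/\rho$-smooth. These constants are at most $1$ and $\beta$, respectively.

If $\chi=1$, then $g=-\rho/2$ at $(1,0,\dots,0)$, so every loss vanishes there. If $\chi=0$, then $\Lambda\le2\eta TL$, and (14) gives $F(0)=3\alpha\rho N/T\le0.3\alpha\Lambda/(\eta T)\le L$. ∎

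Whenever $x\le1/4$, we have $g\ge\rho$, and therefore

$$f(w;i,u)=\alpha\Big(\phi_\rho\big(\langle u,y_i\rangle+2\rho\big)+\tfrac32\rho-4\chi\rho x\Big). \tag{15}$$

Let $v_{t,i}=u_t$ if example $t$ is active with index $i$, and $v_{t,i}=0$ otherwise. Define $A_i$ and $Z_i$ from $(v_{t,i})_t$ as in Lemma 6. Write $w_S=(\bar x,\bar y_1,\dots,\bar y_k)$.

**Claim 3.2.** *With probability at least $0.7$, we have $\bar x\le1/4$, and at least $k/2$ blocks satisfy*

$$\|\bar y_i\|\le\rho,\qquad A_i\ne0,\qquad\operatorname{dist}(\bar y_i,\mathbb RA_i)\ge\alpha\eta\sqrt n/100 .$$

*Proof.* Let $(\hat x_t,\hat y_t)$ be the iterates of unprojected SGD on the same sample, with each active loss replaced everywhere by the right-hand side of (15).

The coordinate $\hat x_t$ increases by $4\alpha\eta\chi\rho$ at each active step. If $\chi=1$ then $\Lambda<2$, so (14) gives $\mathbb E\hat x_{T+1}\le0.8\alpha$ in either case. By Markov's inequality, $\Pr(\hat x_{T+1}>1/4)\le3.2\alpha$.

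At an active step with index $i$, put $a=\langle u,\hat y_{t,i}\rangle$. The quantity $\|\hat y_t\|^2$ increases by at most $-2\alpha\eta\,a\,\phi'_\rho(a+2\rho)+\alpha^2\eta^2$. Given the past and $i$, the variable $a$ is symmetric. As $\phi'_\rho$ is nondecreasing, the first term has nonpositive conditional mean. Therefore

$$\|\hat y_t\|^2+\alpha^2\eta^2\tfrac NT(T+1-t)$$

is a nonnegative supermartingale. Its initial value is $\alpha^2\Gamma_0\le\alpha^2$, so $\Pr(\max_t\|\hat y_t\|>1/2)\le4\alpha^2$.

Outside these two events, whose total probability is below $0.1$, the auxiliary iterates stay in $\mathcal W\cap\{x\le1/4\}$. They then coincide with the true iterates.

Let $G_i$ be the event of Lemma 6 for block $i$. It applies because the block is visited with probability $N/(Tk)=n/T$ at each step. We have $10\alpha\eta\sqrt n\le\rho$, and $\phi'_\rho(\langle u,y\rangle+2\rho)=1$ whenever $\|y\|\le\rho$. So on $G_i$, induction gives

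$$\hat y_{t,i}=-\alpha\eta\sum_{j<t}v_{j,i}\qquad\text{and}\qquad\|\hat y_{t,i}\|\le\rho\quad\text{for all }t.$$

The average of these iterates is $-\alpha\eta Z_i$, so the three required conditions hold. By Markov's inequality, the probability that at least half of the events $G_i$ fail is at most $0.2$. ∎

**The twin sample.** For $B\subseteq\{1,\dots,k\}$, let $R_B$ apply the reflection of Lemma 5 separately to the directions of each block in $B$. Conditioning on which steps are active, and with which indices, shows that $R_B$ is an involution preserving $D^T$.

The losses are unchanged when one orthogonal map is applied both to $y_i$ and to all directions of block $i$. Such a map also fixes the origin and commutes with $\Pi$. Hence the output on $R_B(S)$ is obtained from $w_S$ by reflecting $\bar y_i$ across $\mathbb RA_i$, for each $i\in B$ with $A_i\neq 0$.

In particular, the set $B(S)=\{i:\|\bar y_i\|\le\rho\}$ is unchanged by every $R_B$. Define $S'=R_{B(S)}(S)$. On each event $\{B(S)=B\}$ this map equals $R_B$, which preserves that event. So $S\mapsto S'$ is an involution preserving $D^T$.

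Now assume the event of Claim 3.2. The two outputs have the same first coordinate $\bar x\le1/4$, so (15) applies to both. A reflected block has norm at most $\rho$. Its contribution to either $F_S$ or $F_{S'}$ is therefore $\frac\alpha T\langle A_i,y_i\rangle$ plus a term independent of $y_i$, and the reflection preserves this value. The other blocks are equal in $w_S$ and $w_{S'}$. Thus each empirical loss takes the same value at the two outputs. Finally,

$$\|w_S-w_{S'}\|^2\ge\frac k2\Big(\frac{2\alpha\eta\sqrt n}{100}\Big)^2=2\cdot10^{-4}\alpha^2\,\Gamma_0 .$$

Lemma 4 with $p=0.7$ proves the theorem. ∎

## Appendix D. Proof of Theorem 4

For finite $\beta$ we prove the bound $\lambda\Gamma_1/1000$. The case $\beta=\infty$ then follows by using the example for $\beta=4/\eta$.

Let $\delta=1-2/(\eta\beta)$, $\sigma=\sqrt{\delta/(2T)}$ and $\omega=\sqrt{1-\sigma^2}$. Define the cone

$$K=\{(x,y)\in\mathbb R^2:\ \omega\,|y-\eta\omega/2|\le\sigma x\}.$$

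At a point outside $K$ with $x\ge0$, the distance to $K$ is $\omega|y-\eta\omega/2|-\sigma x$. Its gradient there is $\big(-\sigma,\ \omega\operatorname{sign}(y-\eta\omega/2)\big)$. The two losses are

$$f(w;1)=\phi_{1/\beta}(\operatorname{dist}(w,K)),\qquad f(w;0)=\phi_\eta(\operatorname{dist}(w,K)),$$

and $z=0$ has probability $1/T$. Both are $\beta$-smooth, since $1/\eta<\beta$. Both vanish on $K$, whose apex lies in $\mathcal W$. So the problem lies in $\mathcal P(2,\beta,0)$.

Let $\tau$ be the first index with $z_\tau=0$.

**Claim 4.1.** *If $\tau\le T$ is even, then $w_S\in K$, and its first coordinate $\bar x$ satisfies*

$$\tau-\frac{\tau^2}{2T}-1\ \le\ \frac{\bar x}{\eta\sigma}\ \le\ \tau-\frac{\tau^2}{2T}.$$

*Proof.* We show by induction that for $t\le\tau$,

$$w_t=\begin{cases}\big((t-1)\eta\sigma,\ 0\big)&t\text{ odd},\\ \big((t-1)\eta\sigma,\ \eta\omega\big)&t\text{ even}.\end{cases}$$

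The distance from this point to $K$ is $\frac\eta2\big(1-(2t-1)\sigma^2\big)$. It lies between $\frac\eta2(1-\delta)=1/\beta$ and $\eta/2$. So $f(\cdot;1)$ has a unit gradient there, and a step on it leads to the next listed point.

At time $\tau$, the step on $f(\cdot;0)$ has length exactly $\operatorname{dist}(w_\tau,K)$. It lands at the nearest point of $K$, whose first coordinate lies in $[(\tau-1)\eta\sigma,\ \tau\eta\sigma]$. All later gradients vanish. Throughout, $0\le x\le T\eta\sigma\le1/\sqrt2$ and $0\le y\le\eta\le1/\sqrt2$, so $\Pi$ is never active.

Since $\tau$ is even, the average of $w_1,\dots,w_\tau$ lies on the axis of $K$. The later iterates lie in $K$, so $w_S\in K$ by convexity. Finally, for some $a\in[0,1]$,

$$\frac{\bar x}{\eta\sigma}=\frac1T\Big(\frac{\tau(\tau-1)}2+(T-\tau)(\tau-a)\Big),$$

which gives the stated bounds. ∎

Consider the events

$$E_1=\{\tau\text{ even},\ \tau\le T/3\},\qquad E_2=\{\tau\text{ even},\ T/2\le\tau\le T\}.$$

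Their probabilities depend only on $T$. They tend to $\frac12(1-e^{-1/3})>0.14$ and $\frac12(e^{-1/2}-e^{-1})>0.11$, so both exceed $1/10$ for large $T$. On either event, $F_S(w_S)=F(w_S)=0$.

Take any $S\in E_1$ and $S'\in E_2$. For large $T$, Claim 4.1 gives

$$\|w_S-w_{S'}\|\ge\eta\sigma\Big(\frac{3T}8-\frac{5T}{18}-1\Big)\ge0.09\,\eta\sigma T .$$

Hence $\|w_S-w_{S'}\|^2\ge\delta\eta^2T/250=\Gamma_1/250$. The midpoint of the two outputs lies in $K\cap\mathcal W$, so it has zero loss on every sample. By (1),

$$\max\{\Delta_r(S),\Delta_r(S')\}\ge\lambda\Gamma_1/1000 .$$

This holds for every such pair. Therefore $\Delta_r\ge\lambda\Gamma_1/1000$ on all of $E_1$ or on all of $E_2$. ∎
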